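# Universality of single facility location problems with unbounded unit balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinojosa and Puerto described the optimal sets of single facility location problems whose gauges may have unbounded unit balls. We show how far this description is from deciding whether an optimal location exists. For every compact semialgebraic set $S$ we construct facilities with finite gauges, whose zero-distance regions are parallel half-lines, such that the normalized weights admitting an optimal location form a homeomorphic copy of $S$. The optimal locations form a copy of $S\times[0,\infty)$. One family works for all monotone norms as globalizing functions. The dimension and the number of facilities depend on $S$, and each facility has its own gauge. For the Weber and minimax problems with semidefinite representable finite gauges, in variable dimension, we deduce that solvability for some weights is $\exists\mathbb R$-complete, that solvability for all weights is $\forall\mathbb R$-complete, and that connectedness of the set of optimal locations is PSPACE-hard.

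**Key words:** Continuous location, Convex analysis, Efficient points, Universality, Existential theory of the reals

## 1 Introduction

A basic task of continuous Location Theory is to describe where a new facility should be placed, given the existing facilities and their weights. For gauges of compact convex sets, Durier and Michelot [7] did this for the Weber problem by means of elementary convex sets, and Durier [6] treated more general globalizing functions. In those models compactness gives an optimal location for every choice of positive weights.

Hinojosa and Puerto [12] extended the theory to unbounded unit balls, so that a facility may have a whole region at distance zero. Their Theorem 2 describes the optimal set when it is nonempty. Their Corollary 1 asserts, and the proof of their Corollary 2 uses, that the Weber and minimax optimal sets are nonempty whenever the objective is finite somewhere. This is not correct, because the infimum may be approached only at infinity (see Example 1). It is natural to ask whether the theory can be completed by a simple description of the solvable cases.

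The general literature offers sufficient conditions. Attainment is related to the absence of asymptotes (see Klee [13] and Martínez-Legaz et al. [15]), and it holds for feasible convex polynomial programs that are bounded below (Belousov and Klatte [3]). Testing attainment is NP-hard for nonconvex polynomial programs (Ahmadi and Zhang [2]).

When the weights vary, the optimal locations are (weakly) efficient points of a convex multiobjective problem. The known results on these sets are mostly positive. Warburton [18] proved connectedness under compactness assumptions, and Hamada et al. [9] parametrized the efficient set of a smooth strongly convex problem by a simplex. Hieu [10] recently proved that the weakly efficient set of a convex polynomial problem is connected without any boundedness assumption. Hieu et al. [11] remarked that they knew no explicit convex problem with a disconnected efficient or weakly efficient set.

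We prove that, with unbounded unit balls, the solvable cases are as complicated as arbitrary systems of polynomial equations. In all our results the dimension and the number of facilities are allowed to grow.

- Every compact semialgebraic set occurs, up to homeomorphism, as the set of solvable weights, and also as the set of unsolvable weights. The gauges are finite and second-order cone representable, and the same facilities serve for every monotone norm (Theorem 1).
- With arbitrary finite gauges, the sets of solvable weights are, up to homeomorphism, exactly the $\sigma$-compact subsets of Euclidean spaces (Theorem 2).
- For the Weber and minimax problems with semidefinite representable finite gauges, solvability for some weights and for all weights are complete for the existential and the universal theory of the reals, respectively (Corollary 1).
- For the Weber problem, universality of the set of optimal locations already holds with Euclidean distances to flats of codimension at most two and a single parabolic gauge (Theorem 3).

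Universality theorems go back to Mnëv [16], and Datta [5] proved one for Nash equilibria. A feature of the present ones is that each individual problem is an unconstrained convex minimization.

Section 2 contains two facts on monotone norms and introduces the gauges that we use. Section 3 states the problem and gives the restrictions that always hold. Section 4 contains the construction, followed by its consequences for complexity and by the Weber case. We close with some remarks.

## 2 Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm. A *finite gauge* is a nonnegative real-valued sublinear function $\varphi$. Equivalently, it is the gauge of a closed convex set having the origin in its interior. Its *asymptotic cone* is $\{\varphi=0\}$.

A norm $\gamma$ on $\mathbb R^m$ is *monotone* if $\gamma(t)\le\gamma(t')$ whenever $|t_i|\le|t_i'|$ for all $i$. Its dual norm is denoted by $\gamma^\circ$. We put
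$$\Delta=\Big\{w\in\mathbb R^m: w_i>0\ \forall i,\ \sum_i w_i=1\Big\}.$$

The first lemma is the usual multiplier rule (compare [6] and Lemma 7 in [12]).

**Lemma 1.** *Let $h_1,\dots,h_m$ be finite nonnegative convex functions, $w$ a positive vector and $\gamma$ a monotone norm. Suppose that $H=\gamma(w_1h_1,\dots,w_mh_m)$ has infimum $H^*>0$. Then there is $\lambda\ge0$ with $\gamma^\circ(\lambda)\le1$ such that*
$$H\ \ge\ \sum_i\lambda_iw_ih_i\ \ge\ H^*\quad\text{everywhere}.\tag{1}$$

*Proof.* Let $V$ be the set of all $t\in\mathbb R^m$ for which there is an $x$ with $t_i\ge w_ih_i(x)$ for every $i$. This set is convex and misses the open ball $\{\gamma<H^*\}$. Separation gives $\lambda$ with $\gamma^\circ(\lambda)=1$ and $\langle\lambda,t\rangle\ge H^*$ on $V$. Since $V+\mathbb R^m_+=V$, we have $\lambda\ge0$. The first inequality in (1) follows from $\gamma^\circ(\lambda)\le 1$. $\square$

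We call any such $\lambda$ a *multiplier* of $H$. By (1), every minimizer of $H$ also minimizes $\sum_i\lambda_iw_ih_i$, with value $H^*$.

The second lemma is the finite-dimensional case of Lozanovskii's factorization theorem [14]. We recall its standard proof. Quotients of vectors are taken componentwise.

**Lemma 2.** *Let $\gamma$ be a monotone norm. For each $c\in\Delta$ there is exactly one positive vector $t=t(c)$ with $\gamma(t)=1$ and $\gamma^\circ(c/t)\le1$. It depends continuously on $c$.*

*Proof.* Maximize $\prod_i t_i^{c_i}$ on the compact convex set $B=\{t\ge0:\gamma(t)\le1\}$. A maximizer is positive and has norm one. It is unique because $\sum_i c_i\log t_i$ is strictly concave. A positive $t\in B$ is the maximizer if and only if $\langle c/t,t'\rangle\le1$ for all $t'\in B$. By monotonicity, this means $\gamma^\circ(c/t)\le1$. Continuity follows from uniqueness, the compactness of $B$ and the joint continuity of the product. $\square$

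We now introduce gauges which approach the Euclidean norm along one direction.

**Definition 1.** A *lift* is a finite gauge $\psi$ on $\mathbb R^d\times\mathbb R$, with asymptotic cone $\{0\}\times[0,\infty)$, such that
$$\psi(v,z)\ge|v|\quad\text{and}\quad\lim_{z\to+\infty}\psi(v,z)=|v|.$$
It is *exact* at $v$ if $\psi(v,z)=|v|$ for some $z$.

By subadditivity a lift is nonincreasing in $z$. Hence, if it is exact at $v$, equality holds for all large $z$. Every lift is exact at $0$.

We shall use the gauge of a parabola,
$$\rho(r,z)=\sqrt{r^2+z^2}-z .$$
It is nondecreasing in $r\ge0$ and tends to $0$ as $z\to+\infty$. It vanishes exactly when $r=0$ and $z\ge0$, and it is strictly decreasing in $z$ when $r\neq0$.

**Lemma 3.** *Let $K\subset\mathbb R^d$ be a closed convex cone with polar cone $K^\circ$.*

1. *The function $\psi_K^+(v,z)=|v|+\rho(\operatorname{dist}(v,K),z)$ is a lift. It equals $|v|$ if and only if $v\in K$ and $z\ge0$.*
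2. *The function $\psi_K^-(v,z)=\max\{|v|,\ \operatorname{dist}(v,K^\circ)+\rho(|v|,z)\}$ is a lift. It is exact at $v\ne0$ if and only if $v\notin K$.*
3. *For every $\sigma$-compact subset $U$ of the unit sphere there is a lift $\psi_U$ which is exact at $v\ne0$ if and only if $v/|v|\in U$.*

*Proof.* The distance to a convex cone is sublinear, so $\psi_K^\pm$ are finite gauges. Assertion 1 follows from the properties of $\rho$.

For assertion 2, Moreau's decomposition gives
$$|v|^2=\operatorname{dist}(v,K)^2+\operatorname{dist}(v,K^\circ)^2 .$$
Thus $\operatorname{dist}(v,K^\circ)\le|v|$, with equality exactly when $v\in K$. For $v\ne0$ the term $\rho(|v|,z)$ is positive and tends to $0$. The assertion follows.

For assertion 3, write $U=\bigcup_{k\ge1}U^{(k)}$ with each $U^{(k)}$ compact. Define $\psi_U(v,z)$ as the maximum of $\langle b,v\rangle-sz$ over the compact convex set of pairs $(b,s)$ satisfying
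$$0\le s\le1,\qquad |b|\le1+\sqrt s,\qquad \langle b,u\rangle\le1+ks\quad\forall k,\ \forall u\in U^{(k)}.$$
The pairs with $s=0$ give $\psi_U(v,z)\ge|v|$. Also $\psi_U(0,z)=\max\{0,-z\}$, and $\psi_U(v,z)\le|v|+|v|^2/(4z)$ for $z>0$. So $\psi_U$ is a lift. If $u\in U^{(k)}$, then $\psi_U(u,k)=1$.

Now let $u\notin U$ be a unit vector, fix $z$, and choose a positive integer $\ell>z$. On the compact set $U^{(1)}\cup\dots\cup U^{(\ell)}$ the function $\langle u,\cdot\rangle$ stays below a constant smaller than $1$. Hence $((1+\ell s)u,s)$ is a feasible pair for small $s>0$, the constraints with $k>\ell$ being automatic. This gives $\psi_U(u,z)\ge1+(\ell-z)s>1$. $\square$

## 3 Problem formulation

A *family* $A$ consists of points $a_1,\dots,a_m\in\mathbb R^n$ with finite gauges $\varphi_1,\dots,\varphi_m$. Given a monotone norm $\gamma$ and positive weights $w$, the problem of [12] is
$$P_w^\gamma(A)\qquad \min_{\xi\in\mathbb R^n}\ F_w(\xi)=\gamma\big(w_1\varphi_1(\xi-a_1),\dots,w_m\varphi_m(\xi-a_m)\big).$$
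We denote its infimum by $F_w^*$ and its optimal set by $M_w^\gamma(A)$. The norms $l_1$ and $l_\infty$ give the Weber and the minimax problem, and their convex combinations give the cent-dian problems.

Rescaling $w$ does not change the optimal set. We therefore define the sets of *solvable weights* and of *optimal locations* by
$$W^\gamma(A)=\{w\in\Delta:M_w^\gamma(A)\ne\emptyset\},\qquad E^\gamma(A)=\bigcup_{w\in\Delta}M_w^\gamma(A).$$

A point is *efficient* if no other point makes one of the distances $\varphi_i(\xi-a_i)$ smaller without increasing another. It is *weakly efficient* if no point makes all of them smaller. By separation, every weakly efficient point minimizes a nonzero nonnegative combination of the distances.

For finite gauges, Corollary 1 in [12] would give $W^{l_1}(A)=\Delta$. This fails already in the plane.

*Example 1.* Let $a_1=(0,0)$ and $a_2=(1,0)$, both with gauge $|x|+\rho(x,z)$. The Weber objective has infimum $\min\{w_1,w_2\}>0$. It is strictly decreasing in $z$, because $x$ and $x-1$ cannot both vanish. Thus $W^{l_1}(A)=\emptyset$.

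The following two restrictions always hold.

**Proposition 1.** *The set $W^\gamma(A)$ is $\sigma$-compact. If $W^\gamma(A)\ne\Delta$, then the asymptotic cones contain a common half-line $R$, and $M_w^\gamma(A)+R=M_w^\gamma(A)$ for all $w$.*

*Proof.* The pairs $(w,\xi)$ such that $F_w(\xi)\le F_w(\xi')$ for all $\xi'$ form a closed subset of $\Delta\times\mathbb R^n$. This subset is $\sigma$-compact, and so is its projection $W^\gamma(A)$.

If the asymptotic cones meet only at $0$, then $\sum_i\varphi_i$ is positive on the unit sphere. Every $F_w$ is then coercive, so $W^\gamma(A)=\Delta$. Finally, by subadditivity, no distance increases along a common half-line of the asymptotic cones. $\square$

Thus parallel half-lines are the smallest zero-distance regions for which existence can fail.

## 4 Geometrical description of solvable weights and optimal locations

Let $N\ge1$, and let $f_1,\dots,f_p$ be integer polynomials of degree at most two in $N$ variables. Put
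$$S=\{u\in[1,2]^N:f_1(u)=\dots=f_p(u)=0\}.\tag{2}$$

Every compact semialgebraic set is homeomorphic to a set of this form. Indeed, it has a finite triangulation (see [4]). After a barycentric subdivision, the simplices are exactly the cliques of a graph on $\{1,\dots,N\}$. We then take the equation $\sum_j(u_j-1)=1$, together with $(u_j-1)(u_l-1)=0$ for each pair of distinct nonadjacent vertices.

The construction has two steps. First we place ellipsoidal norms at the vertices of a regular simplex, sheared so that the optimality conditions on the simplex contain the equations of $S$. Then we replace these norms by lifts, which select the minimizers that are attained.

Let $m=2N+2$. Write $x\in\mathbb R^m$ as $(x',x'')$, where both blocks have coordinates indexed by $0,\dots,N$. Let $e_1,\dots,e_m$ be the canonical basis of $\mathbb R^m$, and define the continuous injection
$$\delta:[1,2]^N\to\Delta,\qquad \delta(u)=\frac{(1,u,1,u)}{2(1+\sum_j u_j)} .$$
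Choose integer matrices $R_k$ with $f_k(u)=\langle(1,u),R_k(1,u)\rangle$. Define $q:\mathbb R^m\to\mathbb R^{p+N}$ by
$$q_k(x)=\langle x',R_kx''\rangle\quad(1\le k\le p),\qquad q_{p+j}(x)=x_0'x_j''-x_j'x_0''\quad(1\le j\le N).$$
Then $q(\delta(u))=0$ if and only if $u\in S$.

Let $B_i$ be the linear map $x\mapsto\partial q(x)/\partial x_i$. Since $q$ is a homogeneous quadratic map without square terms,
$$B_ie_i=0,\qquad \sum_i x_iB_ix=2q(x).\tag{3}$$
For $(x,y)\in\mathbb R^m\times\mathbb R^{p+N}$ put
$$L_i(x,y)=(x-B_i^{T}y,\ y),\qquad v_i(x,y)=L_i(x-e_i,y),\qquad g_i(x,y)=|v_i(x,y)| .$$
The map $L_i$ is invertible, so $g_i$ is the distance from $(e_i,0)$ in an ellipsoidal norm. Finally, let
$$K_i=\{(s(\delta(u)-e_i),\,0):s\ge0,\ u\in[1,2]^N\}.$$
This cone is polyhedral. It is the image of $\{(\sigma,\tau)\in\mathbb R\times\mathbb R^N:\sigma\le\tau_j\le2\sigma\ \forall j\}$ under the linear map
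$$(\sigma,\tau)\mapsto\Big((\sigma,\tau,\sigma,\tau)-2\big(\sigma+\textstyle\sum_j\tau_j\big)e_i,\ 0\Big).\tag{4}$$

The condition $v_i(x,y)\in K_i\setminus\{0\}$ is equivalent to
$$y=0,\qquad x=(1-s)e_i+s\,\delta(u)\quad\text{for some } s>0,\ u\in[1,2]^N.\tag{5}$$
Some form $q_{p+j}$ contains the variable $x_i$. At a point (5), its value is $\pm s(1-s)$ times a coordinate of $\delta(u)$. Hence
$$\text{(5) and } q(x)=0\ \text{ imply }\ s=1.\tag{6}$$

**Lemma 4.** *Let $\mu\ge0$, $\mu\ne0$, and suppose that $v_i(x,y)\in K_i\setminus\{0\}$ for some $i$. Then $(x,y)$ minimizes $\sum_l\mu_lg_l$ if and only if $x\in\delta(S)$ and $\mu$ is a positive multiple of $(x_l|x-e_l|)_{l=1}^m$. In that case it is the only minimizer.*

*Proof.* By (5), $y=0$ and $x$ has at least $m-1\ge3$ positive coordinates. Thus $x\ne e_l$ for every $l$. Each $g_l$ is differentiable at $(x,0)$, and (3) gives
$$\nabla g_l(x,0)=\frac{(x-e_l,\ -B_lx)}{|x-e_l|}.$$
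Put $\nu_l=\mu_l/|x-e_l|$ and $\kappa=\sum_l\nu_l>0$. By convexity, $(x,0)$ is a minimizer if and only if
$$\kappa x-\nu=0\quad\text{and}\quad\sum_l\nu_lB_lx=0 .$$
By (3), these equations say that $\nu=\kappa x$ and $q(x)=0$. By (6), the latter condition is equivalent to $x\in\delta(S)$. This proves the equivalence.

When these conditions hold, all $\mu_l$ are positive. The function $g_l$ can be affine on a nondegenerate segment only if the line containing that segment passes through $(e_l,0)$. These $m$ points are not collinear, so $\sum_l\mu_lg_l$ is strictly convex. $\square$

Fix a monotone norm $\gamma$ and let $G_w=\gamma(w_1g_1,\dots,w_mg_m)$. This function is continuous, coercive and positive. It therefore has a minimum $G_w^*>0$.

**Lemma 5.** *There is a homeomorphism $\omega$ from $S$ onto a subset of $\Delta$ with the following properties.*

1. *If $w=\omega(u)$, then $(\delta(u),0)$ is the only minimizer of $G_w$, and $G_w$ has a multiplier with all components positive.*
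2. *Suppose that $w\in\Delta$, that $(x,y)$ minimizes $G_w$, and that $v_i(x,y)\in K_i\setminus\{0\}$ for some $i$. Then $(x,y)=(\delta(u),0)$ and $w=\omega(u)$ for some $u\in S$.*

*Proof.* For $u\in S$ put
$$x=\delta(u),\qquad d_i=|x-e_i|,\qquad c_i=\frac{x_id_i^2}{\sum_l x_ld_l^2}.$$
Let $t=t(c)$ be given by Lemma 2. Define $\omega(u)$ as the multiple of $(t_i/d_i)_i$ that lies in $\Delta$. This map is continuous. Rescaling $w$ changes neither minimizers nor multipliers, so we may rescale freely.

For assertion 1, take $w_i=t_i/d_i$ and $\lambda=c/t$. The numbers $\lambda_iw_i=c_i/d_i$ are proportional to $x_id_i$. By Lemma 4, $(x,0)$ is the only minimizer of $\sum_i\lambda_iw_ig_i$. The minimum is
$$\sum_i c_i=1=\gamma(t)=G_w(x,0).$$
Since $\gamma^\circ(\lambda)\le1$, we have $G_w\ge\sum_i\lambda_iw_ig_i$, and assertion 1 follows. It also shows that $\omega$ is injective. As $S$ is compact, $\omega$ is a homeomorphism onto its image.

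For assertion 2, rescale $w$ so that $G_w^*=1$, and take a multiplier $\lambda$. By Lemmas 1 and 4, $(x,y)=(\delta(u),0)$ with $u\in S$, and the numbers $\lambda_iw_i$ are proportional to $x_id_i$. Put $\tilde t_i=w_id_i$. Then $\gamma(\tilde t)=1$ and $\sum_i\lambda_i\tilde t_i=1$, so $\lambda_i\tilde t_i=c_i$ for all $i$. The uniqueness in Lemma 2 gives $\tilde t=t(c)$. Thus $w$ is a multiple of $\omega(u)$. $\square$

We now add one coordinate $z$, so that $n=3N+p+3$. Given lifts $\psi_1,\dots,\psi_m$, consider the family
$$a_i=(e_i,0,0),\qquad \varphi_i(x,y,z)=\psi_i(L_i(x,y),z).\tag{7}$$
The distance from $a_i$ to $(x,y,z)$ is $\psi_i(v_i(x,y),z)$. The zero-distance regions are the parallel half-lines $\{(e_i,0)\}\times[0,\infty)$.

**Lemma 6.** *For the family (7) we have $F_w^*=G_w^*>0$, and the following assertions hold.*

1. *If $(x,y)$ minimizes $G_w$ and $\psi_i(v_i(x,y),z)=g_i(x,y)$ for all $i$, then $(x,y,z)$ is optimal.*
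2. *If $(x,y,z)$ is optimal and $\lambda$ is any multiplier of $G_w$, then $(x,y)$ minimizes $G_w$, and $\psi_i(v_i(x,y),z)=g_i(x,y)$ whenever $\lambda_i>0$. At least one of these indices has $v_i(x,y)\ne0$.*

*Proof.* We have $F_w(x,y,z)\ge G_w(x,y)$, with equality in the limit $z\to+\infty$. This gives $F_w^*=G_w^*$ and assertion 1. It also shows that an optimal point projects to a minimizer of $G_w$. At an optimal point,
$$F_w^*\ \ge\ \sum_i\lambda_iw_i\,\psi_i(v_i(x,y),z)\ \ge\ \sum_i\lambda_iw_i\,g_i(x,y)\ \ge\ G_w^* .$$
All these inequalities are therefore equalities. Since their common value is positive, assertion 2 follows. $\square$

Let $A^+$ and $A^-$ be the families (7) with $\psi_i=\psi_{K_i}^+$ and $\psi_i=\psi_{K_i}^-$, respectively. Neither family depends on $\gamma$.

**Theorem 1.** *Let $S$ be given by (2). The families $A^\pm$, of $2N+2$ facilities in $\mathbb R^{3N+p+3}$, have the following properties for every monotone norm $\gamma$. Here $\omega$ is the homeomorphism of Lemma 5.*

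1. *$W^\gamma(A^+)=\omega(S)$, and $M_{\omega(u)}^\gamma(A^+)=\{(\delta(u),0)\}\times[0,\infty)$ for $u\in S$. Hence*
$$E^\gamma(A^+)=\delta(S)\times\{0\}\times[0,\infty).\tag{8}$$
2. *$W^\gamma(A^-)=\Delta\setminus\omega(S)$.*
3. *The efficient set of $A^+$ is (8). Its weakly efficient set is the disjoint union of (8) and the $m$ zero-distance half-lines.*

*Proof.* 1. Let $(x,y,z)$ be optimal for $w\in\Delta$. By Lemmas 6 and 3, $z\ge0$ and $v_i(x,y)\in K_i\setminus\{0\}$ for some $i$. Lemma 5 gives $(x,y)=(\delta(u),0)$ and $w=\omega(u)$ with $u\in S$.

Conversely, let $w=\omega(u)$. Then $(\delta(u),0)$ minimizes $G_w$, and $v_i(\delta(u),0)\in K_i$ for every $i$. By Lemmas 3 and 6, the point $(\delta(u),0,z)$ is optimal for all $z\ge0$.

2\. Let $w\in\Delta\setminus\omega(S)$, and let $(x,y)$ minimize $G_w$. By Lemma 5, no $v_i(x,y)$ belongs to $K_i\setminus\{0\}$. Every $\psi_{K_i}^-$ is then exact at $v_i(x,y)$, so $(x,y,z)$ is optimal for large $z$.

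Now let $w=\omega(u)$. By Lemmas 5 and 6, an optimal point would project to $(\delta(u),0)$, and every $\psi^-_{K_i}$ would be exact at $v_i(\delta(u),0)$. These vectors lie in $K_i\setminus\{0\}$, contrary to Lemma 3.

3\. A weakly efficient point $(x,y,z)$ minimizes $\sum_i\mu_i\psi_{K_i}^+(v_i(x,y),z)$ for some $\mu\ge0$, $\mu\ne0$. The infimum of this function is $\min\sum_i\mu_ig_i$. Hence $(x,y)$ minimizes $\sum_i\mu_ig_i$. Moreover, taking $i$ with $\mu_i>0$, Lemma 3 gives $z\ge0$ and $v_i(x,y)\in K_i$. If $v_i(x,y)=0$, the point lies on a zero-distance half-line. Otherwise it lies in (8), by Lemma 4.

The points of (8) solve Weber problems with positive weights, so they are efficient. The point $(e_i,0,z)$ with $z\ge0$ is weakly efficient because one of its distances is zero. By (5), $v_l(e_i,0)\notin K_l$ for $l\ne i$. Increasing $z$ thus strictly decreases all the other distances, so this point is not efficient. $\square$

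In the notation of Lemma 5, we have $t(c)=c$ for the Weber problem and $t(c)=(1,\dots,1)$ for the minimax problem. The weights $\omega(u)$ are then proportional to $x_id_i$ and to $1/d_i$, respectively.

*Example 2.* Take $N=1$ and $f_1(u)=u^2-2$. We obtain four facilities in $\mathbb R^7$, defined by integer data, and $S=\{\sqrt2\}$. A direct computation gives
$$d_1^2/d_2^2=(27-4\sqrt2)/17 .$$
For both the Weber and the minimax problem, the ratio of the first two components of $\omega(\sqrt2)$ is therefore irrational. Thus $A^+$ is solvable for exactly one $w\in\Delta$, and for no rational weights. The family $A^-$ is solvable for all positive rational weights, but not for all positive weights.

Taking instead $f_j(u)=(u_j-1)(u_j-2)$ for $j=1,\dots,N$ gives $2N+2$ facilities whose efficient set has $2^N$ connected components.

If we allow arbitrary finite gauges, the first restriction in Proposition 1 is the only topological one.

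**Theorem 2.** *For every $\sigma$-compact set $T\subset\mathbb R^N$ there is a family $A$ of $2N+2$ facilities in $\mathbb R^{3N+3}$, whose zero-distance regions are parallel half-lines, such that $W^\gamma(A)$ is homeomorphic to $T$ for every monotone norm $\gamma$.*

*Proof.* Since $\mathbb R^N$ is homeomorphic to $(1,2)^N$, we may assume $T\subset[1,2]^N$. Use the construction with $p=0$, so that $S=[1,2]^N$. In (7) take $\psi_i=\psi_{U_i}$, where
$$U_i=\Big\{\frac{(\delta(u)-e_i,\,0)}{|\delta(u)-e_i|}:u\in T\Big\}\subset K_i .$$
If $u\in T$, every $\psi_i$ is exact at $v_i(\delta(u),0)$. Lemmas 5 and 6 then show that $\omega(u)\in W^\gamma(A)$.

Conversely, let $(x,y,z)$ be optimal for $w\in\Delta$. By Lemmas 6 and 3, condition (5) holds for some $i$ and some $u\in T$. Lemma 5 gives $x=\delta(\bar u)$ and $w=\omega(\bar u)$ for some $\bar u\in S$. In particular $q(x)=0$, so (6) yields $\bar u=u$. Hence $W^\gamma(A)=\omega(T)$. $\square$

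### 4.1 The complexity of the Weber and minimax problems

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability, over the reals, of a system of integer polynomial equations and inequalities. It contains NP. The complementary problems form the class $\forall\mathbb R$. We use three known results.

**(a)** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $u_j=1$, $u_j+u_k=u_l$ and $u_ju_k=1$ has a solution in $[1/2,2]^N$ (Abrahamsen et al. [1]).

**(b)** It is PSPACE-complete to decide whether the satisfying assignments of a 3-CNF formula induce a connected subgraph of the hypercube (Gopalan et al. [8]).

**(c)** Every linear matrix inequality has an alternative semidefinite system which is feasible exactly when the given inequality is infeasible. Every feasible semidefinite program with finite value has an extended dual semidefinite program with the same value. Both have polynomial size, and their coefficients are explicit affine functions of the original real data (Ramana [17]).

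An input consists of rational points $a_i$ and a rational semidefinite representation of the epigraph of each $\varphi_i$, that is, a linear matrix inequality with auxiliary variables. Both $n$ and $m$ are part of the input. We assume, without requiring it to be checked, that the represented functions are finite gauges.

**Corollary 1.** *For these inputs, and for either $\gamma=l_1$ or $\gamma=l_\infty$:*

1. *deciding whether $W^\gamma(A)\ne\emptyset$ is $\exists\mathbb R$-complete;*
2. *deciding whether $W^\gamma(A)=\Delta$ is $\forall\mathbb R$-complete;*
3. *deciding whether $E^\gamma(A)$ is connected is PSPACE-hard.*

*The lower bounds hold for second-order cone representable gauges whose zero-distance regions are parallel half-lines.*

*Proof.* By (4) and Farkas' lemma, $K_i$ and $K_i^\circ$ are projections of rational polyhedral cones of polynomial size. The formulas of Lemma 3 therefore give second-order cone representations of the gauges of $A^\pm$, computable in polynomial time from (2).

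By (a) and an affine change of variables, deciding whether $S\ne\emptyset$ is $\exists\mathbb R$-hard. Theorem 1 then gives hardness in assertions 1 and 2.

For assertion 3, take a 3-CNF formula and delete the clauses that contain both a variable and its negation. Associate $b=2-u_j$ with the $j$-th variable, and $b=u_j-1$ with its negation. For a clause whose literals have the forms $b_1,b_2,b_3$, introduce a new variable $u_C$ and the equations
$$u_C-1=b_1b_2,\qquad (u_C-1)b_3=0 .$$
The resulting set $S$ is homeomorphic to the set of points of the original cube at which every clause has a literal with $b=0$. This set is a union of faces of the cube, and its vertices are the satisfying assignments. It contains every edge joining two such vertices, because each clause then has a true literal on a variable that is constant along the edge. So $S$ is connected if and only if the graph in (b) is connected. Now apply (8).

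It remains to prove membership in assertions 1 and 2. For either norm, $F_w(\xi)\le\tau$ is a semidefinite system in $\xi$ and auxiliary variables, with coefficients affine in $(w,\tau)$. The same holds for $F_w(\xi)<\tau$, since
$$\theta>0\iff\exists s:\ \begin{pmatrix}\theta&1\\1&s\end{pmatrix}\succeq0 .$$
By (c), both feasibility and infeasibility of such systems are expressed by existential formulas of polynomial size in the parameters $(w,\tau)$.

Now $W^\gamma(A)\ne\emptyset$ if and only if, for some $w\in\Delta$ and some $\tau$, the system $F_w\le\tau$ is feasible and $F_w<\tau$ is infeasible. This is an existential statement.

Similarly, $W^\gamma(A)\ne\Delta$ if and only if, for some $w\in\Delta$ and some $\tau$, the system $F_w\le\tau$ is infeasible and $F_w^*\le\tau$. The last inequality says that the extended dual has no feasible point with value greater than $\tau$. This is again the infeasibility of a semidefinite system, so the whole statement is existential. $\square$

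### 4.2 The Weber problem with quadratic gauges and one paraboloid

The model that motivates [12] is the sum of Euclidean distances to given lines. More generally, the distance to a flat is a translated quadratic gauge, in the sense of Example 1 of that paper. A Weber problem with quadratic gauges always has a solution, because its objective is coercive modulo the intersection of their kernels. One additional facility is enough to make the set of optimal locations universal.

**Theorem 3.** *From (2) one can construct in polynomial time a family $A$, with rational data, such that $E^{l_1}(A)$ is homeomorphic to $S\times[0,\infty)$. One unit ball of $A$ is a cylinder over the paraboloid $\{|y|^2\le1+2z\}$. All the other distances are Euclidean distances to flats of codimension one or two. In particular, assertions 1 and 3 of Corollary 1 hold for the Weber problem on this class.*

*Proof.* Introduce variables $X=(X_{jl})_{0\le j,l\le N}$, and let
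$$\widehat S=\{(1,u)(1,u)^T:u\in S\}.$$
This set is homeomorphic to $S$. We describe it by conditions
$$0\in[\alpha_h(X),\beta_h(X)],\tag{9}$$
where the brackets denote a segment and $\alpha_h,\beta_h$ are affine maps into $\mathbb R$ or $\mathbb R^2$. There are three kinds.

- For each of the equations $X_{00}-1=0$, $X_{0j}-X_{j0}=0$ and $\sum_{j,l}(R_k)_{jl}X_{jl}=0$, take both $\alpha_h$ and $\beta_h$ equal to its left-hand side.
- For $j\ge1$, take $\alpha_h=X_{0j}-1$ and $\beta_h=X_{0j}-2$.
- For $j,l\ge1$, take $\alpha_h=(X_{00},X_{0l})$ and $\beta_h=-(X_{j0},X_{jl})$.

A condition of the third kind forces $\alpha_h$ and $\beta_h$ to be linearly dependent, so $X_{00}X_{jl}=X_{j0}X_{0l}$. It holds on $\widehat S$, where $\beta_h=-u_j\alpha_h$. Hence the conditions (9) define exactly $\widehat S$.

For each $h$ introduce a variable $y_h$ in $\mathbb R$ or $\mathbb R^2$, as appropriate, and put $y=(y_h)_h$. With all weights positive, consider
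$$\begin{aligned}F(X,y,z)={}&w_0\,\rho(|y|,z)+\sum_h\big(w_h|y_h-\alpha_h(X)|+w_h'|y_h-\beta_h(X)|\big)\\&+\sum_{j,l}\big(w_{jl}|X_{jl}|+w_{jl}'|X_{jl}-5|\big).\end{aligned}$$
The unit ball of $\rho(|y|,z)$ is the stated cylinder. Each other term is a positive multiple of the Euclidean distance to a flat. This is clear for the scalar terms. In the two-dimensional terms, the two defining linear forms are orthogonal and have length $\sqrt2$. The constant factors can be absorbed into the weights, so these are exactly the Weber objectives of a family of the required kind.

Let $(X,y,z)$ be optimal. Then $y=0$ and $z\ge0$, since otherwise increasing $z$ would decrease $F$. Therefore $y_h=0$ minimizes
$$w_h|y_h-\alpha_h(X)|+w_h'|y_h-\beta_h(X)| .$$
Projecting a point outside a segment onto that segment strictly decreases its distances to both endpoints. Thus (9) holds for every $h$, and $X\in\widehat S$.

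Conversely, let $\bar X\in\widehat S$, and set $w_0=w_h=w_h'=1$. Let $P$ be a subgradient at $\bar X$ of the convex function
$$D(X)=\sum_h|\alpha_h(X)-\beta_h(X)| .$$
Choose positive weights with $w_{jl}'-w_{jl}=P_{jl}$. For every $(X,y,z)$ we then have
$$F(X,y,z)\ \ge\ D(X)-\langle P,X\rangle+5\sum_{j,l}w_{jl}'\ \ge\ D(\bar X)-\langle P,\bar X\rangle+5\sum_{j,l}w_{jl}' .$$
Equality holds at $(\bar X,0,z)$ for every $z\ge0$, by (9) and because $1\le\bar X_{jl}\le4$. Consequently $E^{l_1}(A)=\widehat S\times\{0\}\times[0,\infty)$.

The complexity assertions follow as in Corollary 1. $\square$

## 5 Concluding remarks

For finite gauges, our examples do not affect the description of a nonempty optimal set in Theorem 2 of [12]. They show how much lies in the hypothesis that the set is nonempty. Even when the zero-distance regions are only half-lines, the solvable weights obey no topological restriction beyond $\sigma$-compactness. For semidefinite representable gauges, no polynomial-time criterion can recognize the families for which the Weber problem, or the minimax problem, is solvable for all weights, unless $\mathrm P=\exists\mathbb R$.

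Our lower bounds use a growing dimension, a growing number of facilities, and different gauges at different facilities. We have not determined the complexity when the dimension or the number of facilities is fixed, or when all facilities share one gauge.

## References

[1] Abrahamsen M, Adamaszek A, Miltzow T (2022) The art gallery problem is $\exists\mathbb R$-complete. *Journal of the ACM* 69(1), Article 4

[2] Ahmadi AA, Zhang J (2020) On the complexity of testing attainment of the optimal value in nonlinear optimization. *Mathematical Programming* 184:221–241

[3] Belousov EG, Klatte D (2002) A Frank–Wolfe type theorem for convex polynomial programs. *Computational Optimization and Applications* 22:37–48

[4] Bochnak J, Coste M, Roy M-F (1998) *Real algebraic geometry*. Springer-Verlag, Berlin

[5] Datta RS (2003) Universality of Nash equilibria. *Mathematics of Operations Research* 28:424–432

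[6] Durier R (1995) The general one center location problem. *Mathematics of Operations Research* 20:400–414

[7] Durier R, Michelot C (1985) Geometrical properties of the Fermat-Weber problem. *European Journal of Operational Research* 20:332–343

[8] Gopalan P, Kolaitis PG, Maneva E, Papadimitriou CH (2009) The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing* 38:2330–2355

[9] Hamada N, Hayano K, Ichiki S, Kabata Y, Teramoto H (2019) Topology of Pareto sets of strongly convex problems. arXiv:1904.03615

[10] Hieu VT (2026) A connectedness result for convex polynomial multi-objective optimization without boundedness. arXiv:2610.01029

[11] Hieu VT, Köbis EAS, Köbis MA, Schmölling PH (2023) Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization. arXiv:2312.14783

[12] Hinojosa Y, Puerto J (2003) Single facility location problems with unbounded unit balls. *Mathematical Methods of Operations Research* 58:87–104

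[13] Klee V (1960) Asymptotes and projections of convex sets. *Mathematica Scandinavica* 8:356–362

[14] Lozanovskii GYa (1969) On some Banach lattices. *Siberian Mathematical Journal* 10:419–431

[15] Martínez-Legaz JE, Noll D, Sosa W (2018) Non-polyhedral extensions of the Frank-and-Wolfe theorem. arXiv:1805.03451

[16] Mnëv NE (1988) The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346:527–543

[17] Ramana MV (1997) An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming* 77:129–162

[18] Warburton AR (1983) Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. *Journal of Optimization Theory and Applications* 40:537–557
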